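# The Best Order of the Like-distance Multiplier Method in Semi-infinite Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castillo, Hernandez and Campos introduced multiplier methods whose like-distance is homogeneous of a real order $p$, and asked which order converges fastest. We answer this question for semi-infinite convex programs with a Slater point, whose constraints are smoothly indexed by a closed $d$-dimensional manifold and bind at finitely many nondegenerate points. The penalty parameter is fixed and the subproblems are solved exactly. For each $p>0$ and a suitable penalty, the dual gap of every such program decays with exponent exactly
$$\gamma(p)=\frac1{1-\min\{p,\ d(1-p)/2\}},$$
and no smooth penalty has a better worst case. The best order is therefore $p=d/(d+2)$, with exponent $1+d/2$. No order $p\ge1$ or $p\le0$ has an exponent above $1$.

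For $d\le2$ these statements concern the original method. For $d\ge3$ and $p<1$ we allow the multiplier to be rescaled by a factor $1+O(1/k)$ before step $k$. Without rescaling we obtain the exponent $2$ at $p=d/(d+2)$.

**Mathematics Subject Classification:** 90C25, 90C34, 49M30

**Keywords:** Multiplier methods, like-distances, semi-infinite programming, rate of convergence

## 1 Introduction

Let $T$ be a compact metric space and $\sigma$ a Borel probability measure with support $T$. We study the convex program
$$(P)\qquad f^*=\inf\{f_0(x):\ x\in X,\ f(x,t)\le0\ \text{ for all } t\in T\}.$$
Its multipliers are finite measures $\nu\ge0$ on $T$. We write $\langle v,\nu\rangle=\int v\,d\nu$ and $|\nu|=\nu(T)$, and we identify a density $\mu$ with the measure $\mu\sigma$. The dual problem is
$$(D)\qquad \sup_{\nu\ge0}g(\nu),\qquad g(\nu)=\inf_{x\in X}l(x,\nu),\qquad l(x,\nu)=f_0(x)+\langle f(x,\cdot),\nu\rangle,$$
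and $G(\nu)=f^*-g(\nu)$ is the dual gap. The following hypotheses hold throughout.

**(H1)** $X$ is a closed bounded convex subset of a reflexive Banach space. The functions $f_0$ and $f(\cdot,t)$ are finite, convex and lower semicontinuous on $X$. The function $f$ is bounded, and continuous in $t$.

**(H2)** Some $\bar x\in X$ satisfies $\max_t f(\bar x,t)<0$, and $\inf_Xf_0<f^*$.

**(H3)** There are $\kappa,C_1>0$ and a solution $x^*$ whose slack $s=-f(x^*,\cdot)$ satisfies $\sigma\{s\le\varepsilon\}\le C_1\varepsilon^\kappa$ for all $\varepsilon>0$.

By Lagrange duality under Slater's condition [12, §8.6], there is a measure $\nu^*$ with $G(\nu^*)=0$.

We call $(P)$ *regular of dimension $d$* if, in addition:

- $T$ is a compact Riemannian manifold of dimension $d\ge1$ without boundary, and $\sigma$ is its normalized volume;
- $\{f(x,\cdot):x\in X\}$ is relatively compact in $C^2(T)$;
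- $s$ has finitely many zeros, each with a positive definite Hessian.

In this case (H3) holds with $\kappa=d/2$, and we always use this value. Strict complementarity and uniqueness of solutions are not required.

The multiplier methods of Castillo, Hernandez and Campos [3] are dual to proximal methods whose like-distance is homogeneous of order $p$. The order $p=1$ gives the $\varphi$-divergences of [8], [17], and $p=2$ gives the kernels of [1]. Optimality of limit points was proved in [3] for $p\ge2$; see also [4]. The value of $p$ with the best rate was left there as an open problem.

For a fixed finite family of constraints, the usual global estimate is $O(1/k)$ and does not separate the orders. With a continuum of constraints they do separate, because the multipliers must concentrate on a null set. For a sequence of multipliers $\mu^k$ put
$$G_k=G(\mu^k),\qquad \Gamma=\liminf_{k\to\infty}\frac{\ln(1/G_k)}{\ln k}.$$
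Thus $\Gamma$ is the supremum of the numbers $\gamma$ such that $G_k=O(k^{-\gamma})$. We show that $\Gamma$ is governed by
$$\gamma(p)=\frac1{1-\min\{p,\kappa(1-p)\}}=
\begin{cases}\dfrac1{1-p},&0<p\le p^*,\\[2mm]\dfrac1{1+\kappa(p-1)},&p\ge p^*,\end{cases}
\qquad p^*=\frac{\kappa}{1+\kappa}.\tag{1}$$
The only maximizer of this function is $p^*$, and $\gamma(p^*)=1+\kappa$. For regular problems some values are:

| | $p=3$ | $p=2$ | $p=1$ | best order |
|---|---|---|---|---|
| $d=1$ | $1/2$ | $2/3$ | $1$ | $3/2$ at $p=1/3$ |
| $d=2$ | $1/3$ | $1/2$ | $1$ | $2$ at $p=1/2$ |

The closest earlier work is Chizat's sharp analysis of Bregman gradient methods over measures [5]. The values $\gamma(p)$ with $1\le p\le2$ already occur there, and the entropy is the fastest of the kernels considered. Proposition 3.3 below adapts the smoothing argument of [5], [9].

Quadratic penalty and multiplier methods with measure multipliers are studied in [7], [10], where the weight of the penalty is allowed to grow. Kernel-dependent rates for Bregman methods are given in [2] in finite dimension, and in [11] for the obstacle problem. Suguro and Yachimura [16] expected Tsallis orders below one to improve the error of regularized optimal transport, and left that case open.

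Our main contributions are the rates for $p<1$, the resulting best order, and lower bounds for arbitrary penalties, whose like-distances are in general not Bregman distances. Section 2 defines the method and derives the basic estimates. Section 3 proves the rates and ends with the main result, Theorem 3.6. Section 4 discusses its limits, and the appendix shows that the iterates exist.

## 2 Getting the estimates

Integrals are taken with respect to $\sigma$ unless another variable is shown. The letters $c,C$ denote positive constants independent of the iteration. When $p<1$ we write $\alpha=1-p$.

### 2.1 Penalty functions

A *penalty* is a $C^2$ function $\theta$ on $(-\infty,b)$, $0<b\le+\infty$, such that:

- 1a) $\theta(0)=0$ and $\theta'(0)=\theta''(0)=1$.
- 2a) $\theta''>0$, and $\theta''$ is Lipschitz near $0$.
- 3a) $\theta'$ maps $(-\infty,b)$ onto $(0,+\infty)$.

We extend $\theta$ to a closed convex function, equal to $+\infty$ beyond $b$, and put $\varphi=(\theta')^{-1}=(\theta^*)'$. Condition 1a) is a normalization. The constant shift of [3] can be absorbed in $\theta$, and a fixed penalty parameter can be absorbed in $f_0$ and $f$.

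Our lower bounds hold for all penalties. For the upper bounds we use penalties that are *admissible for the order $p>0$*, meaning that
$$\frac{\tau^p-1}{p\,\tau}\le\varphi(\tau)\le\frac{\tau^{p-1}-1}{p-1}\qquad\text{for all }\tau>0.\tag{2}$$
The right side is $\ln\tau$ when $p=1$. For $p=1$ and $p=2$, conditions of this form come from [8], [17] and [1].

**Example 2.1.**

(a) Let $0<p<1$ and $\alpha\le a\le1$. Take $\varphi_a(\tau)=(1-\tau^{-a})/a$, that is, $\theta'(y)=(1-ay)^{-1/a}$. This penalty is admissible, because $\varphi_1\le\varphi_a\le\varphi_\alpha$ and $(\tau^p-1)/p\le\tau-1$. For $a=1$ it is the modified barrier of [14]. For $a=\alpha$ we call it the *power penalty*.

(b) Let $0<p<1$. Take $\theta'(y)=1/(1-y)$ for $y\le0$ and $\theta'(y)=\exp\big(y/(1-\alpha y)\big)$ for $0\le y<1/\alpha$. For $\tau\le1$, (2) follows from (a). For $\tau=e^v\ge1$ it follows from
$$\frac{\tau^p-1}{p\tau}\le ve^{-\alpha v}\le\frac v{1+\alpha v}=\varphi(\tau)\le\frac{1-e^{-\alpha v}}\alpha .$$

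(c) The exponential penalty is admissible for $p=1$. The penalty with $\varphi(\tau)=(\tau^{p-1}-\tau^{-1})/p$ is admissible for $p>1$. Both have $b=+\infty$.

### 2.2 Inflation of the multiplier

Start from a positive continuous density $\mu^0$. For $k\ge1$ put $\hat\mu^k=\rho_k\mu^{k-1}$ and
$$x^k\in\operatorname*{argmin}_{x\in X}\Big\{f_0(x)+\int(\hat\mu^k)^p\,\theta\Big(\frac{f(x,\cdot)}{(\hat\mu^k)^{p-1}}\Big)\Big\},\tag{3}$$
$$\mu^k=\hat\mu^k\,\theta'\Big(\frac{F_k}{(\hat\mu^k)^{p-1}}\Big),\qquad F_k=f(x^k,\cdot).\tag{4}$$

With $\rho_k=1$ this is the method of [3], with the sum over the constraints replaced by an integral. We call it the *original method*. When $p<1$, and only then, we also allow an *inflation*
$$1\le\rho_k\le1+B/k\qquad\text{for some constant }B.\tag{5}$$
In the notation of [3], this amounts to $\tilde y=0$, $c=1/\rho_k$ and $r^k=\rho_k^{p-1}$. The penalty parameter tends to one, and the relation $c=\theta'(\tilde y)$ imposed there is relaxed by $O(1/k)$. The effect is similar to that of increasing the regularization in dual averaging [13].

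The method is *well defined* if the argument of $\theta'$ in (4) is less than $b$ on all of $T$ at every step. Every $\mu^k$ is then positive and continuous. Proposition 5.1 gives sufficient conditions. Statements about iterates refer to well defined runs.

### 2.3 Inequalities for one step

Evaluate $l(\cdot,\nu)$ at $x^*$, at $\bar x$, and at a minimizer of $f_0$ on $X$. This gives, for some $m_0>0$,
$$\langle s,\nu\rangle\le G(\nu),\qquad|\nu|\le C(1+G(\nu)),\qquad G(\nu)\le m_0\ \Rightarrow\ |\nu|\ge m_0.\tag{6}$$
Since $s>0$ almost everywhere, $G_k>0$ for all $k$.

Let $P_k=\int(\mu^k)^p$. For $p>0$ let $h(\mu)=\mu^{p-1}/(p-1)$, with $h=\ln$ if $p=1$, and
$$D(\nu,\mu)=\frac1p\int\mu^p-\langle h(\mu),\nu\rangle.$$
For $0<p<1$ we also put $u^k=-h(\mu^k)=(\mu^k)^{-\alpha}/\alpha$. In this range $u^k>0$ and $D\ge0$, even when $\nu$ is singular.

**Lemma 2.2.** *For every penalty,*
$$G_k\le G_{k-1}+C(\rho_k-1)^2P_{k-1}.\tag{7}$$
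*For the original method,*
$$G_{k-1}-G_k\ge c\int(\mu^{k-1})^{p-2}(\mu^{k-1}-\mu^k)_+^2.\tag{8}$$
*If the penalty is admissible, then for every $\nu\ge0$,*
$$F_k\le h(\mu^k)-h(\hat\mu^k),\tag{9}$$
$$f_0(x^k)-f^*\le(\rho_k^pP_{k-1}-P_k)/p,\tag{10}$$
$$G_k-G(\nu)\le D(\nu,\hat\mu^k)-D(\nu,\mu^k).\tag{11}$$
*For the power penalty, (9) is an equality.*

**Proof.** Compare $x^k$ with $x^k+\lambda(x-x^k)$ in (3). Use the convexity of the data and the monotonicity of $\theta$, divide by $\lambda$, and let $\lambda\downarrow0$. The result is $l(x^k,\mu^k)\le l(x,\mu^k)$. Hence $g(\mu^k)=l(x^k,\mu^k)$, and
$$G_k-G(\nu)\le\langle F_k,\nu-\mu^k\rangle.\tag{12}$$

Put $\tau=\mu^k/\hat\mu^k$, so that $F_k=(\hat\mu^k)^{p-1}\varphi(\tau)$. For $\nu=\mu^{k-1}$, the integrand in (12) is
$$(\hat\mu^k)^p\varphi(\tau)(\rho_k^{-1}-\tau).$$
It is positive only when $\rho_k^{-1}<\tau<1$, and it is then at most $C(\rho_k-1)^2(\mu^{k-1})^p$. This proves (7). The function $\varphi(\tau)/(\tau-1)$ has a positive lower bound on $(0,1)$, which gives (8).

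The right inequality of (2) is (9). The left one says that
$$\mu^kF_k\ge\big((\mu^k)^p-(\hat\mu^k)^p\big)/p.$$
Since $f_0(x^k)=g(\mu^k)-\langle F_k,\mu^k\rangle$, we get (10). Substituting both inequalities in (12) gives (11). $\square$

The next estimate is an interpolation inequality of Carlson–Levin type.

**Lemma 2.3.** *Let $0<p<1$ and $1<\gamma\le\gamma(p)$, with $\gamma<\gamma(p)$ if $p=p^*$. Then $G_j$ and $|\mu^j|$ are bounded. For every $\eta>0$ there is $C_\eta$ such that*
$$P_j\le\eta\,kG_j+C_\eta k^{1-\gamma}\qquad(j\ge0,\ k\ge1).\tag{13}$$

**Proof.** By Jensen's inequality and (6), $P_j\le|\mu^j|^p\le C(1+G_j)$. Then (7) gives $1+G_j\le(1+Cj^{-2})(1+G_{j-1})$. So the gaps and the masses are bounded.

Put $E=G_j$ and $r=p/\alpha$. Hölder's inequality and (6) yield
$$P_j\le\Big(\int(s+E)\mu^j\Big)^p\Big(\int(s+E)^{-r}\Big)^\alpha\le CE^p\Big(\int(s+E)^{-r}\Big)^\alpha .$$
By (H3),
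$$\int(s+E)^{-r}\le r\int_E^\infty v^{-r-1}\min\{1,C_1v^\kappa\}\,dv .$$
The right side is $O(1)$, $O(\ln(2+1/E))$ or $O(E^{\kappa-r})$, according as $p<p^*$, $p=p^*$ or $p>p^*$. Therefore $P_j\le CG_j^\beta$ with $\beta=1-1/\gamma$. Young's inequality applied to $(kG_j)^\beta k^{-\beta}$ gives (13). $\square$

#### 2.3.1 Geometric interpretation

The following heuristic explains the two branches of (1) when $p<1$. It is not used in the proofs.

After $k$ steps the multiplier resembles $(a+ks)^{-1/\alpha}$ for a small $a>0$. Its tail has height $k^{-1/\alpha}$ and contributes that much to the gap. Its peak occupies the set $\{s\le a/k\}$. The peak has mass of order one when $a/k\approx k^{-1/(1-\alpha\kappa)}$, and it contributes $a/k$ to the gap. Lowering $p$ narrows the peak and thickens the tail. The two contributions balance at $p^*$.

## 3 Methods and theorems

### 3.1 The inflated method

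The first theorem needs no differentiability of the data, and no information on the contact set beyond (H3).

**Theorem 3.1.** *Let $0<p<1$, let $\theta$ be admissible, and let $\gamma$ be as in Lemma 2.3. Fix $\omega>\kappa$ and set*
$$\rho_k=(1+1/k)^{\omega/\alpha},\qquad w_k=(k+1)^\omega,\qquad \tilde x^N=\frac{\sum_{k=1}^Nw_kx^k}{\sum_{k=1}^Nw_k}.$$
*If the method is well defined, then*
$$G_N=O(N^{-\gamma}),\qquad|f_0(\tilde x^N)-f^*|=O(N^{-\gamma}),\qquad\max_tf(\tilde x^N,t)_+=O(N^{-1-\omega}).$$

**Proof.** Put $D_k=D(\nu^*,\mu^k)\ge0$ and $R_k=(\rho_k-1)P_{k-1}/p$. We have
$$w_k\rho_k^{-\alpha}=w_{k-1},\qquad w_k\rho_k^p=w_{k-1}\rho_k.$$
Thus (11) becomes
$$w_k(D_k+G_k)\le w_{k-1}(D_{k-1}+R_k).$$
By (13) with $\eta$ small,
$$R_k\le\tfrac12G_{k-1}+Ck^{-\gamma}.\tag{14}$$
We sum over $k$ and move the terms $\frac12w_{k-1}G_{k-1}$ to the left. Since $\gamma<1+\omega$, we obtain
$$\sum_{k=1}^Nw_kG_k+\sum_{k=1}^Nw_{k-1}R_k\le CN^{1+\omega-\gamma}.\tag{15}$$

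In particular, $G_j\le CN^{-\gamma}$ for some $j\in[N/2,N]$. By (7) and (14),
$$G_k\le(1+C/k)G_{k-1}+Ck^{-1-\gamma}.$$
Iterating from $j$ to $N$ gives $G_N\le CN^{-\gamma}$.

Next, (9) reads $w_kF_k\le w_{k-1}u^{k-1}-w_ku^k$. By summation and convexity,
$$f(\tilde x^N,\cdot)\le CN^{-1-\omega}u^0.$$
Similarly, (10) gives
$$\sum_{k=1}^Nw_k(f_0(x^k)-f^*)\le P_0/p+\sum_{k=1}^Nw_{k-1}R_k.$$
By (15), $f_0(\tilde x^N)-f^*\le CN^{-\gamma}$. The opposite estimate follows from $f^*\le l(\tilde x^N,\nu^*)$ and the bound on the constraints. $\square$

**Remark.** Suppose that (H3) holds only for $\varepsilon\ge\varepsilon_0$, where $\varepsilon_0\le1$, as is natural on a finite grid. Taking $E=G_j+\varepsilon_0$ in Lemma 2.3, the same proof gives $G_N\le C(N^{-\gamma}+\varepsilon_0)$. The number of constraints does not enter the constant.

### 3.2 The original method

Inflation served to make $\langle u^k,\nu^*\rangle$ decay. For regular problems this decay can instead be deduced from the positivity and semiconcavity of $u^k$, in the spirit of Glaeser's inequality [6].

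**Theorem 3.2.** *Let $(P)$ be regular of dimension $d$, let $\mu^0\in C^2(T)$, and let $0<p<1$ satisfy $\alpha d\le2$. Then the original method with the power penalty is well defined and*
$$\Gamma\ge\min\{\gamma(p),2\}.$$
*If $\gamma(p)>2$, then $\Gamma=2$ for some regular problem and some smooth $\mu^0$.*

**Proof.** The method is well defined by Proposition 5.1. By Lemma 2.2, $G_k$ is nonincreasing and
$$u^k=u^0-\sum_{j=1}^kF_j.\tag{16}$$
Let $\Delta_k=\inf\{D(\nu,\mu^k):G(\nu)=0\}\ge0$. By (11),
$$G_k\le\Delta_{k-1}-\Delta_k,\tag{17}$$
so $G_k\to0$.

*Step 1.* We claim that for every $\eta>0$ there is $C_\eta$ such that
$$\Delta_k\le(1+\eta)kG_k+C_\eta P_k\qquad(k\ge1).\tag{18}$$

Otherwise $(\Delta_k-(1+\eta)kG_k)/P_k\to+\infty$ along a subsequence. The closed convex hull of a compact subset of $C^2(T)$ is compact. So, by (16), we may assume that along this subsequence
$$u^k/k\to v\ \text{ in }C^2(T),\qquad\mu^k\to\nu\ \text{ weakly}^*.$$
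Clearly $v\ge0$. Since $g$ is weakly$^*$ upper semicontinuous, $G(\nu)=0$. By (6), $\nu=\sum_im_i\delta_{t_i}$, where $m_i>0$ and the $t_i$ are among the zeros of $s$.

For any measure $\nu'\ge0$, (10) and (16) give
$$g(\nu')\le\frac1k\sum_{j=1}^kl(x^j,\nu')\le f^*+\frac{P_0}{pk}+\frac1k\langle u^0-u^k,\nu'\rangle .$$
In the limit,
$$\langle v,\nu'\rangle\le G(\nu')\qquad\text{for every }\nu'\ge0.\tag{19}$$
In particular $v(t_i)=0$, so $t_i$ minimizes $v$.

Take disjoint charts centered at the points $t_i$, in which $|t|^2\le C_2s(t)$. Fix $0<\varepsilon<1/2$. In the chart at $t_i$ put
$$H=\nabla^2v(0),\qquad Q(t)=\tfrac12t^{\mathsf T}(H+\varepsilon I)t.$$
There is an open ball $W_i$ centered at $0$ on which $Q\le v+\varepsilon C_2s$, and on which $u^k-kQ$ is concave for all large $k$ in the subsequence.

For $t\in\frac12W_i$ write $t=\varepsilon\cdot0+(1-\varepsilon)t'$, with $t'=t/(1-\varepsilon)\in W_i$. Concavity and $u^k(t')\ge0$ give
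$$u^k(t)-kQ(t)\ge\varepsilon u^k(0)-\frac{kQ(t)}{1-\varepsilon}.$$
Hence
$$u^k(t_i)\le\frac{u^k(t)}\varepsilon+\frac k{1-\varepsilon}\big(v(t)+\varepsilon C_2s(t)\big).$$

Integrate this against $\mu^k$ over $\frac12W_i$, a set whose mass is eventually at least $(1-\varepsilon)m_i$, and sum over $i$. Using (6), (19) and $\langle u^k,\mu^k\rangle=P_k/\alpha$, we find
$$(1-\varepsilon)\langle u^k,\nu\rangle\le\frac{P_k}{\alpha\varepsilon}+\frac{1+\varepsilon C_2}{1-\varepsilon}\,kG_k .$$
But $\Delta_k\le P_k/p+\langle u^k,\nu\rangle$. For small $\varepsilon$ this contradicts the choice of the subsequence, and (18) follows.

*Step 2.* Let $1<\gamma<\min\{\gamma(p),2\}$. Choose $\eta$ so that $A=1+2\eta$ satisfies $A(\gamma-1)<1$. From (13), (17) and (18),
$$(1+Ak)\Delta_k\le Ak\,\Delta_{k-1}+Ck^{1-\gamma}.$$
Moreover,
$$Ak\big[(1-1/k)^{1-\gamma}-1\big]\to A(\gamma-1)<1.$$
Induction from a large index therefore gives $\Delta_k\le Lk^{1-\gamma}$ for a sufficiently large $L$. By (17) and monotonicity, $kG_{2k}\le\Delta_k$. Thus $G_k=O(k^{-\gamma})$.

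*Step 3.* Suppose that $\gamma(p)>2$, which implies $\alpha d>1$. Consider
$$\min\{-x:\ |x|\le1,\ x-s(t)\le0\ \text{ for all }t\},$$
where $s\ge0$ is smooth and has a single zero, which is nondegenerate. Use coordinates centered at that zero, and choose $\mu^0$ with $\nabla u^0(0)\ne0$. By (16),
$$u^k(t)=u^k(0)+u^0(t)-u^0(0)+ks(t).$$

Positivity at $t=-\varepsilon\nabla u^0(0)/k$, with $\varepsilon$ small and fixed, gives $u^k(0)\ge c/k$. Hence $u^k\ge c/(2k)$ on a ball of radius $c'/k$. The $\mu^k$-mass of this ball is $O(k^{1/\alpha-d})$, which tends to zero. Outside the ball $s\ge c''k^{-2}$. By (6), $G_k\ge ck^{-2}$. $\square$

**Proposition 3.3.** *Let $(P)$ be regular, let $p\ge1$, and let $\theta$ be admissible. Then every well defined run of the original method has $\Gamma\ge\gamma(p)$.*

**Proof.** Let $z$ be the density obtained by applying the heat semigroup of $T$ to $\nu^*$ for a time $\varepsilon\le1$. Then $|z|=|\nu^*|$ and $z\le C\varepsilon^{-d/2}$. The uniform $C^2$ bound on $f(x,\cdot)$ gives $G(z)\le C\varepsilon$.

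Pointwise, $zh(\mu)-\mu^p/p\le zh(z)$, because the left side is largest at $\mu=z$. Summing (11) with $\nu=z$ and using the monotonicity of $G_k$, we get
$$G_k\le C\varepsilon+\frac Ck\big(1+h(C\varepsilon^{-d/2})\big).$$
With $\varepsilon=k^{-\gamma(p)}$, this is $O(k^{-\gamma(p)})$ for $p>1$ and $O(k^{-1}\ln k)$ for $p=1$. $\square$

### 3.3 Lower bounds

When bounding $\Gamma$ from above we may assume that $G_k\to0$, since otherwise $\Gamma\le0$. By (6), we then have $m_0\le|\mu^k|\le C$ for large $k$.

Splitting $T$ at the level $s=q$ gives
$$\int\min\{\mu,M\}\le C_1Mq^\kappa+G(\mu)/q\qquad(M,q>0).\tag{20}$$
Take $M=\max\mu^k$ and choose $q$ so that the first term equals $m_0/2$. We obtain
$$G_k\ge c\,(\max\mu^k)^{-1/\kappa}\qquad\text{whenever }|\mu^k|\ge m_0.\tag{21}$$

**Theorem 3.4.** *The following bounds hold on every problem satisfying (H1)–(H3).*

*(a) If $p\ge1$, the original method has $\Gamma\le\gamma(p)$ for every penalty.*

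*(b) If $p<1$, then $\Gamma\le\max\{1,1/(1-p)\}$ for every penalty and every inflation (5).*

*(c) If $(P)$ is regular, $\mu^0\in C^2(T)$ and $p^*<p<1$, the power penalty has $\Gamma\le\gamma(p)$ for every inflation (5).*

**Proof.** (a) We show that under a faster rate some of the mass would never move. For $M>0$, telescoping $(\mu^j-M)_+$ gives
$$(\mu^k-\mu^{2k})_+\le\min\{\mu^k,M\}+\sum_{j=k+1}^{2k}(\mu^{j-1}-\mu^j)_+\mathbf 1_{\{\mu^{j-1}>M\}}.$$
Where $\mu>M$ we have $\mu^{2-p}\le M^{1-p}\mu$. So, by (8) and the Cauchy–Schwarz inequality, the $j$-th term has integral at most $C\big(M^{1-p}(G_{j-1}-G_j)\big)^{1/2}$. Together with (20), this yields
$$\int(\mu^k-\mu^{2k})_+\le C_1Mq^\kappa+G_k/q+C\big(kM^{1-p}G_k\big)^{1/2}.$$

Write $\gamma=\gamma(p)$, and suppose that $G_k\le k^{-\gamma-2\varepsilon}$ for some $\varepsilon>0$ and all large $k$. Take $M=k^{\gamma\kappa}$ and $q=k^{-\gamma-\varepsilon}$. Since $\gamma(1+\kappa(p-1))=1$, the right side is $O(k^{-\varepsilon\kappa}+k^{-\varepsilon})$. This is summable over $k=2^n$.

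Hence, for large $n_0$, the function $\underline\mu=\inf_{n\ge n_0}\mu^{2^n}$ has integral at least $m_0/2$. On the other hand, $\langle s,\underline\mu\rangle\le G_{2^n}\to0$, and $s>0$ almost everywhere. This is a contradiction.

(b) Suppose that $\Gamma>1$. Then $\sum_k\langle s,\mu^k\rangle<\infty$, so $\mu^k\to0$ almost everywhere. There is therefore a set $E$ of positive measure on which $s\ge c$ and $\hat\mu^k\le1$ for all $k$ beyond a fixed index.

On $E$ the argument of $\theta'$ in (4) is then at least $-\sup|f|$. In this range $\theta'(y)^{-\alpha}\le1+C|y|$, and so
$$(\mu^k)^{-\alpha}\le(\hat\mu^k)^{-\alpha}+C|F_k|\le(\mu^{k-1})^{-\alpha}+C.$$
Thus $\mu^k\ge ck^{-1/\alpha}$ on $E$, and $G_k\ge ck^{-1/\alpha}$ by (6).

(c) We have $u^k=\rho_k^{-\alpha}u^{k-1}-F_k$, so $\|u^k\|_{C^2}\le Ck$. The number $a=\min u^k$ is bounded, because $|\mu^k|\ge m_0$. On the ball of radius $(a/k)^{1/2}$ about a minimum point we have $u^k\le Ca$. The bound on the mass gives $a^{-1/\alpha}(a/k)^\kappa\le C$, that is,
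$$(\max\mu^k)^{1-\alpha\kappa}\le Ck^\kappa.\tag{22}$$
Since $\alpha\kappa<p<1$, (21) gives $G_k\ge ck^{-1/(1-\alpha\kappa)}=ck^{-\gamma(p)}$. $\square$

It remains to treat arbitrary penalties when $p^*<p<1$. One family of linear programs suffices.

**Proposition 3.5.** *Let $p^*<p<1$, and fix any penalty and any inflation (5). Let $s_0:T\to[0,1]$ be continuous, with*
$$c_0\varepsilon^\kappa\le\sigma\{s_0\le\varepsilon\}\le C_0\varepsilon^\kappa\qquad(0<\varepsilon\le1).$$
*For small $\delta>0$ and large $R$, the method started at $\mu^0\equiv1$ on the problem*
$$\min\{-x:\ |x|\le R,\ x-\delta s_0(t)\le0\ \text{ for all }t\}$$
*is well defined and satisfies $G_k\ge ck^{-\gamma(p)}$.*

**Proof.** We construct the iterates without the restriction $|x|\le R$. They will be bounded, so $R$ can be chosen afterwards.

Write $y=\delta s_0(t)$. The function in (3) is strictly convex, and its stationarity condition is
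$$m_k(x):=\int\hat\mu^k\,\theta'\big((x-y)(\hat\mu^k)^\alpha\big)=1.$$
In particular $|\mu^k|=1$. Moreover $(\mu^k)^{-\alpha}=U_k(y)$, where the functions $U_k$ on $[0,\delta]$ are given by $U_0=1$ and
$$V=\rho_k^{-\alpha}U_{k-1},\qquad z=\frac{y-x^k}V,\qquad U_k=V\psi(z),\qquad\psi(z)=\theta'(-z)^{-\alpha}.$$
Differentiating in $y$ gives
$$U_k'=\rho_k^{-\alpha}\big(\psi(z)-z\psi'(z)\big)U_{k-1}'+\psi'(z).$$
Near zero, $\psi(z)-z\psi'(z)=1+O(z^2)$ and $\psi'(z)=\alpha+O(|z|)$. So, whenever $z=O(1/k)$,
$$U_k'=A_kU_{k-1}'+\alpha+O(1/k),\qquad 1-\frac Bk-O(k^{-2})\le A_k\le1+O(k^{-2}).\tag{23}$$

Put $\lambda=\alpha/(2+2B)$. We shall prove that, for all large $k$,
$$\lambda k<U_k'<k\quad\text{on }[0,\delta].\tag{$I_k$}$$

*Step 1: the induction.* We show that there is $K$, independent of $\delta$, with the following property. If $k>K$, the first $k-1$ steps are defined and $(I_{k-1})$ holds, then step $k$ is defined and $(I_k)$ holds. All constants in this step are independent of $\delta$.

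Let $a=V(0)$. Since $U_{k-1}$ is increasing and $|\mu^{k-1}|=1$, we have $a\le1$. For large $k$ we also have $\rho_k\le2$ and
$$a+\lambda ky/2\le V(y)\le a+ky .$$

We claim that the set $E=\{y\le a/k\}$ has $\hat\mu^k$-mass at least some $c_3>0$. Put $\ell=a/(k\delta)$. If $\ell\ge1$, then $E=T$. If $\ell<1$, then
$$\int_E\hat\mu^k\ge c_0(2a)^{-1/\alpha}\ell^\kappa,\qquad 1\le\int\hat\mu^k\le a^{-1/\alpha}\int\Big(1+\frac{\lambda s_0}{2\ell}\Big)^{-1/\alpha}\le Ca^{-1/\alpha}\ell^\kappa.\tag{24}$$
The last inequality follows by integrating over level sets, since $\kappa<1/\alpha$. This proves the claim. Consequently,
$$\int\hat\mu^k\frac aV\ge\frac{c_3}2,\qquad 0\le\int\hat\mu^k\frac yV\le\frac4{\lambda k}.$$

Fix $L$ with $Lc_3/2>B+4/\lambda$. For $|x|\le La/k$ we have $|x-y|/V\le(L+2/\lambda)/k$, and therefore
$$m_k(x)=\rho_k+\int\hat\mu^k\,\frac{x-y}V+O(k^{-2}).$$
It follows that $m_k(-La/k)<1<m_k(La/k)$ for large $k$. Thus $x^k$ exists, $|x^k|\le L/k$, and $z=O(1/k)$ uniformly on $[0,\delta]$. Now (23) and $(I_{k-1})$ give
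$$\lambda k+\alpha/2-O(1/k)\le U_k'\le k-1+\alpha+O(1/k).$$
As $0<\alpha<1$, this implies $(I_k)$ for large $k$.

*Step 2: starting the induction.* Let $\delta\to0$ with $k$ fixed, and suppose that $U_{k-1}\to1$ uniformly. Then $m_k(x)\to\rho_k\theta'(\rho_k^\alpha x)$ locally uniformly on the domain of this strictly increasing limit. So the root $x^k$ exists for small $\delta$, and $z\to-\varphi(1/\rho_k)$ and $U_k\to1$ uniformly.

By induction on $k$, the derivatives $U_k'$ converge uniformly to constants $q_k$. These constants satisfy (23), since $\varphi(1/\rho_k)=O(1/k)$.

From (23) we first get $q_k=O(k)$, and then
$$q_k-q_{k-1}\ge\alpha-B(q_{k-1})_+/k-O(1/k).$$
For large $k$, the quantity $q_k-\lambda k$ therefore increases by at least $\alpha/4$ per step while it is nonpositive. Once positive, it stays positive by (23). After that, $q_k-q_{k-1}\le\alpha+O(1/k)$.

Hence $\lambda k<q_k<k$ for all large $k$. Fix one such index $K'>K$, and choose $\delta$ so small that the first $K'$ steps are defined and $(I_{K'})$ holds. By Step 1, $(I_k)$ holds for all $k\ge K'$.

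*Step 3.* Let now $a=U_k(0)\le1$, so that $\max\mu^k=a^{-1/\alpha}$. On $\{y\le a/k\}$ we have $U_k\le2a$. For large $k$ this gives
$$c_0(2a)^{-1/\alpha}\big(a/(k\delta)\big)^\kappa\le1.$$
This is (22), and (21), applied with mass one, completes the proof. $\square$

### 3.4 The best order

**Theorem 3.6.** *Consider regular problems of dimension $d$ and positive initial multipliers in $C^2(T)$. Let $\gamma(p)$ be given by (1) with $\kappa=d/2$, and allow an inflation (5) when $p<1$.*

*(i) For each $p>0$ there is a method (3)–(4) of order $p$ that is well defined and has $\Gamma=\gamma(p)$ on every such problem. If $d\le2$ or $p\ge1$, it can be taken to be the original method.*

*(ii) For each method of order $p>0$, whatever its penalty, there is such a problem and initial multiplier for which it is not well defined or has $\Gamma\le\gamma(p)$. If $p\le0$, every well defined run has $\Gamma\le1$.*

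*Consequently, the best guaranteed exponent is $1+d/2$, and the only order that attains it is*
$$p=\frac d{d+2}.$$

**Proof.** (i) For $p\ge1$, use Example 2.1(c), Proposition 3.3 and Theorem 3.4(a).

For $0<p<1$ and $d\le2$, use the power penalty without inflation. Here $\alpha d\le2$ and $\gamma(p)\le2$, so Theorems 3.2 and 3.4(b),(c) give $\Gamma=\gamma(p)$.

For $0<p<1$ and $d\ge3$, use the inflation of Theorem 3.1. Take the penalty of Example 2.1(b) if $p\le p^*$. Take the power penalty if $p>p^*$, in which case $\alpha d<2$. Theorems 3.1 and 3.4(b),(c) give $\Gamma=\gamma(p)$.

In all these cases the method is well defined by Proposition 5.1.

(ii) Theorem 3.4(a),(b) covers $p\ge1$ and $p\le p^*$. For $p^*<p<1$, apply Proposition 3.5 with a smooth $s_0$ whose only zero is nondegenerate. $\square$

## 4 Concluding remarks

The conclusion extends beyond nondegenerate contact. Consider problems satisfying (H1)–(H3) with a given $\kappa$, under the Hölder and measure conditions of Proposition 5.1(iii). Apply Theorems 3.1 and 3.4, and Proposition 3.5 with $s_0(t)=t^{1/\kappa}$ on $[0,1]$. With inflation allowed, the best worst-case exponent is $1+\kappa$, attained only at $p=\kappa/(1+\kappa)$.

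If $f_0$ is strongly convex, then
$$c\|x^k-x^*\|^2\le l(x^*,\mu^k)-l(x^k,\mu^k)\le G_k.$$
So each upper bound on the gap also gives a rate for the last primal iterate.

Our rates count exact outer iterations, not arithmetic operations, and the gain has a price in curvature. In Proposition 3.5 the second derivative of the augmented Lagrangian at $x^k$ is comparable to $1/a$, which by (24) is comparable to $k^{\gamma(p)-1}$. The experiments in [3], with finitely many constraints, found fewer iterations for larger $p$. This does not conflict with our results, since (H3) fails for a finite family with an active constraint.

Two questions are not settled here. For $d\ge3$, Theorem 3.2 shows that the power penalty needs inflation to guarantee an exponent above $2$, but we have not proved this for every penalty. For $p<1$, we have not proved upper bounds for penalties that violate (2), such as the exponential one.

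## 5 Appendix

We now show that the iterates exist. The use of a sufficiently steep barrier to keep continuous constraints strictly satisfied is familiar from state constrained control [15].

**Proposition 5.1.** *Problem (3) has a solution whenever $\hat\mu^k$ is positive and continuous. The method is well defined in each of the following cases:*

*(i) $b=+\infty$.*

*(ii) $(P)$ is regular of dimension $d$, $\mu^0\in C^2(T)$, and $\theta$ is as in Example 2.1(a) with $ad\le2$.*

*(iii) $\theta$ is as in Example 2.1(b), the functions $\mu^0$ and $f(x,\cdot)$ are Hölder continuous, and for some $c,n>0$ every ball of radius $r\le1$ has measure at least $cr^n$.*

**Proof.** The function in (3) is convex and finite at $\bar x$. It is lower semicontinuous by Fatou's lemma. As $X$ is weakly compact, a minimizer $x^k$ exists. This settles (i).

Let $b<+\infty$ and $\zeta=F_k/(\hat\mu^k)^{p-1}$. Since $\zeta$ is continuous and $\sigma$ has full support, $\zeta\le b$ on $T$. Compare $x^k$ with $x^k+\lambda(\bar x-x^k)$ and let $\lambda\downarrow0$. Monotone convergence of the difference quotients of $\theta$ gives
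$$\int\hat\mu^k\,\theta'(\zeta)\,\big(F_k-f(\bar x,\cdot)\big)\le f_0(\bar x)-f_0(x^k),$$
with $\theta'(b)=+\infty$. Where $\zeta<0$ the integrand is bounded. Where $\zeta\ge0$, the factor $F_k-f(\bar x,\cdot)$ has a positive lower bound. Thus $\theta'(\zeta)$ is integrable.

Assume inductively that $\hat\mu^k$ has the regularity required of $\mu^0$, and suppose that $\zeta(t_0)=b$.

In case (ii), $t_0$ maximizes a $C^2$ function, so $b-\zeta(t)\le C\operatorname{dist}(t,t_0)^2$. Then $\theta'(\zeta)\ge c\operatorname{dist}(t,t_0)^{-2/a}$, which is not integrable because $2/a\ge d$.

In case (iii), there is $\beta>0$ such that $b-\zeta\le Cr^\beta$ on the ball of radius $r$ about $t_0$. For small $r$, the integral of $\theta'(\zeta)$ over that ball is at least $cr^n\exp(cr^{-\beta})$. This is unbounded as $r\to0$.

Both cases contradict integrability. Hence $\max\zeta<b$, and (4) passes the required regularity on to $\mu^k$. $\square$
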